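\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{crly}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sort}{Sort}

\begin{document}
\title{Near-Linear Formulations of the Mixing Set\\ with a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chance-constrained programs whose right-hand side has $n$ possible values give rise to the mixing set with a knapsack constraint. Abdi and Fukasawa (2016) characterized the valid inequalities of this set by a coefficient polyhedron with exponentially many constraints. At a fixed risk level, the known exact formulations are at least quadratic in $n$, even for equal probabilities. We show that if the knapsack weights are integers not exceeding $A$, then the coefficient polyhedron and the convex hull both have exact extended formulations of size $O(A^9n\log^3n)$. For equal probabilities we obtain size $O(n\log n)$, and we prove that this is optimal. We also show that the disjunctive relaxation of the set has a formulation of size $O(n\log^2n\log 2A)$.
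\end{abstract}

\section{Introduction}\label{intro}

A planner facing uncertain demand seldom insists on meeting it in every scenario, and usually settles for a prescribed level of reliability. Chance-constrained programming models this compromise. When the distribution is finite, the model becomes a mixed-integer program with one binary variable per scenario. Scenarios are often obtained by sampling and are numerous, so it matters how fast a strong formulation grows with their number.

To be precise, consider the problem
$$\min\{c^Tx:\ x\in X,\ {\bf P}(f(x)\geq \xi)\geq 1-\epsilon\},$$
where $X$ is a polyhedron, $f$ is linear, and $\xi$ takes the values $\xi_1,\ldots,\xi_n\geq 0$ with probabilities $\pi_1,\ldots,\pi_n$. Let the binary variable $z_j$ equal $1$ when scenario $j$ may be violated. The chance constraint then reads $f(x)+\xi_jz_j\geq\xi_j$ for $j\in[n]:=\{1,\ldots,n\}$, together with $\sum_j\pi_jz_j\leq\epsilon$. Each row of this system yields a set
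$$\cQ:=\{(y,z)\in\R_+\times\cP:\ y+h_jz_j\geq h_j\ \ \forall j\in[n]\},\qquad
\cP:=\Big\{z\in\{0,1\}^n:\sum_{j\in[n]}a_jz_j\leq p\Big\},$$
where $(a,p)$ is a positive multiple of $(\pi,\epsilon)$. We write $a(D):=\sum_{j\in D}a_j$, and likewise for other vectors. We assume that $h_1\geq\cdots\geq h_n\geq0$ and $0<a_j\leq p<a([n])$, and we put $\nu:=\max\{k:a([k])\leq p\}$.

The set $\cQ$ is a mixing set \cite{GP} with a knapsack constraint. Increasingly general explicit classes of facets of $\conv(\cQ)$ were found by Luedtke, Ahmed and Nemhauser \cite{LAN}, K\"u\c{c}\"ukyavuz \cite{Kuc}, Abdi and Fukasawa \cite{AF}, Zhao, Huang and Zeng \cite{ZHZ}, and Davarnia and Rahimian \cite{DR}. These explicit classes do not describe the whole hull. For arbitrary weights, Abdi and Fukasawa characterized all valid inequalities that involve $y$, using an exponential system. For unit weights, there is a separation linear program \cite{LAN} and a disjunctive extended formulation \cite{Kuc}, each with order $np$ variables. For integer weights, standard dynamic programming also gives order $np$. When $\epsilon$ is fixed, all three are at least quadratic in $n$, and we know of no earlier subquadratic description.\\

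\noindent Outline of Our Work

\noindent We give exact descriptions whose size is nearly linear in $n$. In Sect.~\ref{char} we recall the theorem of Abdi and Fukasawa and state our strengthening of it. The proof occupies Sect.~\ref{equal} for equal weights and Sect.~\ref{general} for general weights. In Sect.~\ref{lower} we prove an $\Omega(n\log n)$ lower bound. Finally, Sect.~\ref{relax} treats the disjunctive relaxation, for weights that may be exponentially large.

\section{The Coefficient Polyhedron $\cG$}\label{char}

The \emph{coefficient polyhedron} of $\cQ$ is the set $\cG$ of all $(\alpha,\beta)\in\R^n\times\R$ such that
\begin{equation}\label{G}
h_{k+1}+\alpha^Tz\geq\beta\qquad\forall\,0\leq k\leq\nu,\ \ \forall z\in\cP\text{ with }z_1=\cdots=z_k=1.
\end{equation}

\begin{thm}[{\cite[Theorem 1]{AF}}]\label{AFthm}
The inequality $y+\alpha^Tz\geq\beta$ is valid for $\conv(\cQ)$ if and only if $(\alpha,\beta)\in\cG$.
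\end{thm}

A \emph{formulation} of a polyhedron is a linear system, possibly with auxiliary variables, whose solution set projects onto it. Its \emph{size} is the total number of variables, constraints and nonzero coefficients. Running sums such as $v_1+\cdots+v_k$ are always kept in auxiliary variables, so that $n$ of them cost $O(n)$. Logarithms are to base $2$. For $S\subseteq[n]$, let
$$\cG_S:=\{(\alpha,\beta)\in\cG:\ \alpha_j\geq0\ \ \forall j\notin S\}.$$
In particular, $\cG_{[n]}=\cG$. The following is our main result.

\begin{thm}\label{main}
Let $S\subseteq[n]$. The capacity $p$ and the weights outside $S$ may be arbitrary positive reals.
\begin{enumerate}
\item[(i)] If the weights $a_j$, $j\in S$, are all equal, then $\cG_S$ has a formulation of size $O(n\log n)$.
\item[(ii)] If the weights $a_j$, $j\in S$, lie in $\{1,\ldots,A\}$ and take $d$ distinct values, then $\cG_S$ has a formulation of size $O(d^5A^4n\log^3n)$.
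\end{enumerate}
\end{thm}

Both formulations are explicit, and the implied constants are absolute. Taking $S=[n]$ and dualizing, in the manner of Martin \cite{Mar}, we obtain the convex hull itself.

\begin{crly}\label{hull}
If all weights lie in $\{1,\ldots,A\}$, then $\conv(\cQ)$ has a formulation of size $O(A^9n\log^3n)$. If all weights are equal, it has one of size $O(n\log n)$.
\end{crly}

\begin{proof}
The set $\conv(\cQ)$ is a polyhedron with recession direction $(1,0)$, so its valid inequalities have a nonnegative coefficient on $y$. If $\alpha^Tz\geq\beta$ is valid, then $(t\alpha,t\beta)\in\cG$ for all $t>0$, because $y\geq0$ on $\cQ$. Letting $t\to\infty$ shows that such inequalities are implied by those from $\cG$. Hence $(y,z)\in\conv(\cQ)$ if and only if $y+\alpha^Tz-\beta\geq0$ for all $(\alpha,\beta)\in\cG$.

Let $B\binom{\alpha}{\beta}+Cu\geq e$ be a formulation of $\cG$. It is feasible, as $(0,0)\in\cG$. By LP duality, the last condition holds if and only if some $\lambda\geq0$ satisfies
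$$B^T\lambda=\tbinom{z}{-1},\qquad C^T\lambda=0,\qquad y+e^T\lambda\geq0.$$
Thus a formulation of $\cG$ of size $s$ gives one of $\conv(\cQ)$ of size $O(s+n)$. Now apply Theorem \ref{main} with $d\leq A$.
\end{proof}

Let us compare Theorem \ref{main} with what was known. In \cite[Sect.~5]{AF} the sign of every $\alpha_j$ is fixed in advance, and $S$ is the set of nonpositive coordinates. The resulting system has order $n+\nu|S|$ variables, and is shown to be exact when the weights in $S$ are equal. Theorem \ref{main} leaves the signs on $S$ free, is exact for unequal weights, and replaces the factor $\nu$ by a power of $\log n$. Moreover, the explicit facets of \cite[Theorem 7]{AF} all lie in $\cG_S$ for $S=\{j:a_j=1\}$. So a single linear program of size $O(n\log n)$, which minimizes $\alpha^Tz^*-\beta$ over $\cG_S$, separates a point $(y^*,z^*)$ over a class containing all of them.

The dependence on $A$ cannot be made polylogarithmic. Indeed, $\conv(\cP)$ is a projection of $\conv(\cQ)$, and there are knapsack polytopes with weights of polynomial bit length all of whose formulations have size $2^{\Omega(\sqrt n)}$ \cite{PV}.

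Before turning to the proof, we rewrite (\ref{G}) in covering form, as is done in \cite[Sect.~5]{AF}. From now on the weights in $S$ are integers; in case (i) we scale them to be $1$. For $0\leq k\leq\nu$, define
$$S_k:=\{j\in S:j>k\},\qquad b_k:=\max\{0,\lceil a(S\cup[k])-p\rceil\}.$$
Observe that $b_0\leq\cdots\leq b_\nu$ and $b_k\leq a(S_k)$. For $\Delta\in\R^S$, let
$$g_k(\Delta):=\min\{\Delta(D):D\subseteq S_k,\ a(D)\geq b_k\},$$
and let $\cK$ be the cone of all $(\Delta,\gamma)\in\R^S\times\R^{\nu+1}$ with $\gamma_k\leq g_k(\Delta)$ for all $0\leq k\leq\nu$.

\begin{lma}\label{reduce}
Suppose that $\alpha_j\geq0$ for all $j\notin S$. Put $\Delta_j:=-\alpha_j$ for $j\in S$ and $\gamma_k:=\beta-h_{k+1}-\alpha(S\cup[k])$. Then $(\alpha,\beta)\in\cG$ if and only if $(\Delta,\gamma)\in\cK$.
\end{lma}

\begin{proof}
In (\ref{G}) we may assume that $z_j=0$ for $j\notin S\cup[k]$. Then $z$ is the incidence vector of $(S\cup[k])\setminus D$ for some $D\subseteq S_k$. This vector lies in $\cP$ exactly when $a(D)\geq b_k$, and $\alpha^Tz=\alpha(S\cup[k])+\Delta(D)$.
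\end{proof}

It therefore suffices to formulate $\cK$. Treating the $\nu+1$ knapsack problems separately leads to quadratic size, however well each one is formulated. They will have to share almost all of their variables.

\section{Sorting Networks and the Equal Weights Case}\label{equal}

For $u\in\R^m$ and $x\in\{0,\ldots,m\}$, let $\varphi_u(x)$ be the sum of the $x$ smallest entries of $u$. The next lemma is a version of Goemans' formulation of the permutahedron \cite{Goe}. Hojny and Roy \cite{HR} have used that formulation for lifted cover inequalities of knapsacks with few different weights.

\begin{lma}\label{sort}
There is a linear system $\Sort(u,v)$ of size $O(m\log 2m)$, in $u,v\in\R^m$ and auxiliary variables, with the following properties. It can be satisfied whenever $v$ is the nondecreasing rearrangement of $u$. In every solution, $v$ is nondecreasing and $\varphi_v\leq\varphi_u$.
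\end{lma}

\begin{proof}
Take a sorting network with $O(m\log 2m)$ comparators \cite{AKS}, with input $u$ and output $v$. For a comparator with inputs $s,t$ and outputs $s',t'$, impose $s'\leq s$, $s'\leq t$ and $s'+t'=s+t$. Also impose $v_1\leq\cdots\leq v_m$. Running the network gives a solution. In any solution, $(s,t)$ is a convex combination of $(s',t')$ and $(t',s')$. Since $\varphi_u(x)$ is concave and symmetric in $u$, it cannot increase across a comparator.
\end{proof}

We need sums of order statistics of all the sets $S_k$. It turns out that sorting one truncated copy of $\Delta$ is enough.

\begin{proof}[Proof of Theorem \ref{main} (i)]
Let $c_k:=|S_k|-b_k$. We claim that $\cK$ is formulated by the following system in $u,\delta\in\R^S_+$ and $v\in\R^{|S|}$:
\begin{equation}\label{card}
u-\delta\leq\Delta,\qquad \Sort(-u,v),\qquad \gamma_k\leq u(S_k)-\delta(S_k)+v_1+\cdots+v_{c_k}\quad\forall\,0\leq k\leq\nu.
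\end{equation}
Its size is $O(n\log n)$.

Suppose that (\ref{card}) holds, and take $D\subseteq S_k$ with $|D|\geq b_k$. Since $u\geq0$ and $|S_k\setminus D|\leq c_k$, we have $-u(S_k\setminus D)\geq\varphi_{-u}(c_k)\geq\varphi_v(c_k)$. Hence
$$\Delta(D)\geq u(S_k)-u(S_k\setminus D)-\delta(S_k)\geq\gamma_k.$$

Conversely, let $(\Delta,\gamma)\in\cK$. Let $\Delta^+$ be the positive part of $\Delta$ and $\delta:=\Delta^+-\Delta$, so that $g_k(\Delta)=g_k(\Delta^+)-\delta(S_k)$. Let $\tau_k$ be the $b_k$-th smallest of the numbers $\Delta_j^+$, $j\in S_k$, with $\tau_k:=0$ if $b_k=0$. Since $S_k$ shrinks and $b_k$ grows with $k$, the sequence $\tau_k$ is nondecreasing. Put $\tau_j:=\tau_\nu$ for $j>\nu$, let $u_j:=\min\{\Delta_j^+,\tau_j\}$, and let $v$ be $-u$ in nondecreasing order.

The $c_k$ largest entries of $u$ sum to at most $c_k\tau_k+\sum_{j\in S}(u_j-\tau_k)^+$. The terms with $j\leq k$ vanish, because $u_j\leq\tau_j\leq\tau_k$. For $j>k$ we have $\min\{u_j,\tau_k\}=\min\{\Delta_j^+,\tau_k\}$. As a result,
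$$u(S_k)+\varphi_v(c_k)\geq\sum_{j\in S_k}\min\{\Delta_j^+,\tau_k\}-c_k\tau_k=g_k(\Delta^+),$$
and (\ref{card}) holds. Lemma \ref{reduce} completes the proof.
\end{proof}

\section{The General Weights Case}\label{general}

For unequal weights, sorting no longer solves the knapsack problems. Instead, we will certify each $g_k(\Delta)$ by a Lagrange multiplier $\tau_k$ and a congruence. In Sect.~\ref{thresholds} we show how to handle all the multipliers at once, provided that they are nondecreasing in $k$. In Sect.~\ref{congruence} we show that such multipliers exist, with small moduli. The formulation is assembled in Sect.~\ref{proofmain}.

\subsection{Many multipliers at once}\label{thresholds}

For $u\in\R^m$ and $\tau\in\R$, define
$$H_u(\tau):=\sum_{j=1}^m\min\{u_j-\tau,0\}=\min_{0\leq x\leq m}\big(\varphi_u(x)-\tau x\big).$$
The usual way of bounding $H_u$ from below at $\ell$ points takes $m\ell$ variables. We avoid this by repeatedly merging the points into $u$ and halving the result, a step reminiscent of fractional cascading \cite{CG}.

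\begin{lma}\label{batch}
Let $L:=\max\{m,\ell,2\}$. The set of all $(u,\tau,\theta)\in\R^m\times\R^\ell\times\R^\ell$ with $\tau_1\leq\cdots\leq\tau_\ell$ and $\theta_k\leq H_u(\tau_k)$ for all $k$ has a formulation of size $O(L\log^2L)$.
\end{lma}

\begin{proof}
By appending copies of $\tau_\ell$ to $u$ and $\tau$, and free entries to $\theta$, we may assume that $m=\ell=L$. Impose $\tau_1\leq\cdots\leq\tau_L$. Then $H_\tau(\tau_k)=\sum_{i\leq k}(\tau_i-\tau_k)$ is linear in $\tau$. Let $T:=\lceil\log L\rceil$, $u^0:=u$ and $\theta^0:=\theta$. For $0\leq t<T$, let $\bar u^t\in\R^{2L}$ be the concatenation of $u^t$ and $\tau$, and impose
$$\Sort(\bar u^t,v^t),\qquad 2u^{t+1}_i=v^t_{2i-1}+v^t_{2i},\qquad 2\theta^{t+1}_k=\theta^t_k+H_\tau(\tau_k)\qquad\forall\, i,k\in[L].$$
Finally, for each $k\in[L]$, impose
\begin{align}
u^T_{k-1}&\leq\tau_k\leq u^T_{k+1},\label{interlace}\\
\theta^T_k&\leq\sum_{i<k}(u^T_i-\tau_k)+\min\{u^T_k-\tau_k,0\},\label{last}
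\end{align}
omitting inequalities with an index outside $[L]$. Note that (\ref{last}) is a pair of linear inequalities, and that the size is as claimed. The vectors $u^1,\ldots,u^T$ are nondecreasing, so under (\ref{interlace}) the right-hand side of (\ref{last}) equals $H_{u^T}(\tau_k)$.

Since $\tau_k$ is an entry of $\bar u^t$, the function $\varphi_{\bar u^t}(x)-\tau_kx$ attains its minimum at two consecutive integers. One of them is even. Therefore
\begin{align*}
H_{u^t}(\tau_k)+H_\tau(\tau_k)=H_{\bar u^t}(\tau_k)&=\min_{0\leq x\leq L}\big(\varphi_{\bar u^t}(2x)-2x\tau_k\big)\\
&\geq\min_{0\leq x\leq L}\big(\varphi_{v^t}(2x)-2x\tau_k\big)=2H_{u^{t+1}}(\tau_k).
\end{align*}
By induction,
\begin{equation}\label{halve}
H_u(\tau_k)-\theta_k\geq2^T\big(H_{u^T}(\tau_k)-\theta^T_k\big),
\end{equation}
with equality if each $v^t$ is a rearrangement of $\bar u^t$. So every solution satisfies $\theta_k\leq H_u(\tau_k)$.

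Conversely, given a point of the set, let each $v^t$ be the nondecreasing rearrangement of $\bar u^t$. As (\ref{halve}) is now an equation, it only remains to verify (\ref{interlace}). Fix $k$, and let $k-1+e_t$ be the number of entries of $u^t$ below $\tau_k$. At most $2(k-1)+e_t$ entries of $v^t$ are below $\tau_k$, and so $e_{t+1}\leq\lceil e_t/2\rceil$. Since $e_0\leq2^T$, we get $e_T\leq1$, which gives $u^T_{k+1}\geq\tau_k$. Counting the entries above $\tau_k$, with $L-k$ in place of $k-1$, gives $u^T_{k-1}\leq\tau_k$.
\end{proof}

A function on $\{0,\ldots,m\}$ is \emph{$N$-periodic} if its value at $x$ depends only on $x$ modulo $N$. We store such a function in at most $N$ variables.

\begin{lma}\label{periodic}
Let $L:=\max\{m,\ell,2\}$. The set of all $(u,\tau,\psi_1,\ldots,\psi_\ell)$ such that $u\in\R^m$, $\tau_1\leq\cdots\leq\tau_\ell$, each $\psi_k$ is $N$-periodic, and
$$\psi_k(x)+\tau_kx\leq\varphi_u(x)\qquad\forall\,0\leq x\leq m,\ \forall k\in[\ell],$$
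has a formulation of size $O(NL\log^2L)$.
\end{lma}

\begin{proof}
By Lemma \ref{sort}, we may impose $\Sort(u,v)$ and replace $u$ by the nondecreasing vector $v$. For $0\leq r\leq\min\{m,N-1\}$, cut $v_{r+1},\ldots,v_m$ into consecutive blocks of length $N$, discarding an incomplete last block. Let $u^r$ be the vector of block averages. Then $\varphi_v(r+Nx)=\varphi_v(r)+N\varphi_{u^r}(x)$, so the conditions for the residue $r$ say that
$$\psi_k(r)+r\tau_k-(v_1+\cdots+v_r)\leq NH_{u^r}(\tau_k)\qquad\forall k\in[\ell].$$
Apply Lemma \ref{batch} once for each $r$.
\end{proof}

\subsection{Replacing the knapsack constraint by a congruence}\label{congruence}

Let $\cW$ consist of the weights occurring in $S$ together with $1$. From now on $d:=|\cW|$, which increases $d$ by at most one. Put $R:=2dA^2$. For $w\in\cW$, let $q_w$ be the least multiple of $w$ that is at least $4R$; thus $q_w\leq5R$. Write $\langle x\rangle_q\in\{0,\ldots,q-1\}$ for the remainder of $x$ modulo $q$.

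The next lemma says that a relaxation in the spirit of Gomory's group problem \cite{Gom} is exact. Its proof uses an exchange argument of the kind familiar from proximity theorems \cite{EW,PRW}. Related periodicity results, with one period depending only on the constraint matrix, appear in \cite{ER,Lig}. Here we need monotone multipliers and periods polynomial in $A$, and so we let the period depend on $\Delta$ and $k$.

\begin{lma}\label{group}
For every $\Delta\in\R^S$ there are numbers $0\leq\tau_0\leq\cdots\leq\tau_\nu$ and weights $w_0,\ldots,w_\nu\in\cW$ such that, for all $k$ and all $D\subseteq S_k$,
\begin{equation}\label{groupineq}
\Delta(D)-\tau_ka(D)+\tau_k\langle a(D)-b_k\rangle_{q_{w_k}}\geq g_k(\Delta)-\tau_kb_k.
\end{equation}
\end{lma}

\begin{proof}
Call $\Delta_j$ the cost of item $j$, and let $Z:=a(S)+5R$. Add to $S_k$ a total of $2Z$ dummy items of weight $1$, half of cost $0$ and half of cost $2\sum_{j\in S}|\Delta_j|$. Put $c:=b_k+Z$. Every set of items of weight exactly $c$ costs at least $g_k(\Delta)$. Indeed, either it contains a dummy of the second kind and costs at least $\sum_{j\in S}|\Delta_j|$, or its part in $S_k$ weighs at least $b_k$.

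\emph{The multiplier.} Line up the items in nondecreasing order of $\Delta_j/a_j$, with item $j$ occupying $a_j$ consecutive positions. Let $\sigma_i$ be the ratio of the item at position $i$. By the choice of $Z$, the positions $c\pm R$ exist. Also $c-R>a(S)$, so $\sigma_{c-R}\geq0$. Define
$$\tau_k:=\tfrac12(\sigma_{c+R}+\sigma_{c-R}),\qquad \eta:=\tfrac12(\sigma_{c+R}-\sigma_{c-R}),\qquad\bar\Delta_j:=\Delta_j-\tau_ka_j.$$
When $k$ increases, items are only deleted and $c$ does not decrease. Hence $\tau_k$ is nonnegative and nondecreasing in $k$.

\emph{The modulus.} Fix $k$. Let $I_-$ be the set of items occupying some position $\leq c-R$, let $I_+$ be the set of those occupying some position $>c+R$, and let $I_0$ be the rest. These sets are disjoint, and
$$\bar\Delta_j\leq-\eta a_j\ \text{ on }I_-,\qquad|\bar\Delta_j|\leq\eta a_j\ \text{ on }I_0,\qquad\bar\Delta_j\geq\eta a_j\ \text{ on }I_+.$$
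Moreover,
$$c-R\leq a(I_-)<c-R+A,\qquad c+R-A<a(I_-\cup I_0)\leq c+R.$$
In particular, $2dA^2\leq2R-2A<a(I_0)\leq2R$. So, for some $w\in\cW$, the set $I_0$ contains at least $2A$ items of weight $w$. Set $w_k:=w$ and $q:=q_w$, and choose disjoint sets $X,Y\subseteq I_0$, each consisting of $A$ items of weight $w$. Since $R\geq A^2+A$, we have $a(I_-\cup X)\leq c<a((I_-\cup I_0)\setminus Y)$. Adding items one at a time, we find a set $B$ with
$$I_-\cup X\subseteq B\subseteq(I_-\cup I_0)\setminus Y,\qquad c-A<a(B)\leq c.$$

\emph{The exchange.} We claim that every set $C$ of items with $a(C)\equiv c\pmod q$ satisfies
\begin{equation}\label{claim}
\bar\Delta(C)\geq g_k(\Delta)-\tau_kc.
\end{equation}
This is known if $a(C)=c$, so assume that $|a(C)-c|\geq q\geq4R$. Take an inclusion-wise minimal $F\subseteq B\triangle C$ such that $a(B\triangle F)\equiv c\pmod w$. It exists because $w$ divides $q$. Give item $j\in F$ the signed weight $-a_j$ if $j\in B$, and $a_j$ otherwise. By minimality, no nonempty subset of $F$ has signed weight divisible by $w$. Thus $F$ is disjoint from $X\cup Y$, and $|F|\leq w-1$ by the pigeonhole principle. It follows that $a(B\triangle F)-c$ is a multiple of $w$ of absolute value less than $wA$. Removing part of $X$ from $B\triangle F$, or adding part of $Y$, we obtain a set $C'$ with $a(C')=c$.

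Let $J:=(I_-\setminus C)\cup(I_+\cap C)$, and define $J'$ from $C'$ in the same way. Then $J'=F\setminus I_0\subseteq J$, and $a(J')\leq A^2\leq R$. The set $C\triangle J$ lies between $I_-$ and $I_-\cup I_0$, so its weight is within $R$ of $c$. Hence $a(J)\geq3R$, and
$$\bar\Delta(C)-\bar\Delta(C')\geq\sum_{j\in J\setminus J'}|\bar\Delta_j|-\sum_{j\in I_0}|\bar\Delta_j|\geq2R\eta-2R\eta=0.$$
Since $C'$ satisfies (\ref{claim}), so does $C$.

Finally, given $D\subseteq S_k$, let $C$ consist of $D$ and $Z-\langle a(D)-b_k\rangle_q$ dummies of the first kind. Then $a(C)\equiv c\pmod q$, and (\ref{claim}) becomes (\ref{groupineq}).
\end{proof}

A formulation cannot know $w_k$ in advance. We will therefore try all $d$ moduli, giving each a $1/d$ share of the costs. The next lemma lets the unused moduli hand their shares to the right one. For a function $\rho$ on $\{0,\ldots,m\}$, define the $q$-periodic function
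$$\rho^{(q)}(x):=\min\{\rho(x'):\ 0\leq x'\leq m,\ x'\equiv x\ (\mathrm{mod}\ q)\}.$$

\begin{lma}\label{share}
If $\rho$ is convex and $M\geq(d+1)q$, then $d\rho^{(q)}\leq\rho+(d-1)\rho^{(M)}$.
\end{lma}

\begin{proof}
After adding a constant, we may assume that $\min\rho=\rho(x^*)=0$. Fix $x$. If $|x'-x^*|\geq q$, then some integer congruent to $x$ modulo $q$ lies between $x^*$ and $x'$, at distance less than $q$ from $x^*$. By convexity,
\begin{equation}\label{cvx}
\rho^{(q)}(x)\leq\frac{q}{|x'-x^*|}\,\rho(x').
\end{equation}
If $|x-x^*|\geq dq$, then (\ref{cvx}) with $x'=x$ gives $d\rho^{(q)}(x)\leq\rho(x)$, and we are done. Otherwise, let $x'$ attain $\rho^{(M)}(x)$. Either $x'=x$, or $|x'-x^*|\geq M-dq\geq q$ and (\ref{cvx}) applies. In both cases $\rho^{(q)}(x)\leq\rho^{(M)}(x)$. As $\rho^{(q)}(x)\leq\rho(x)$ too, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{main} (ii)}\label{proofmain}

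Let $n'$ be the least power of $2$ with $n'\geq n$. A \emph{dyadic interval} is a subset of $[n']$ of the form $\{i2^t+1,\ldots,(i+1)2^t\}$. For each $k$, partition $\{k+1,\ldots,n'\}$ into its maximal dyadic subintervals. There is at most one of each length. An interval $I\neq[n']$ is used only when $k$ lies in the interval of the same length immediately to its left, and $[n']$ is used only for $k=0$. So $I$ is used by at most $|I|$ values of $k$.

A \emph{piece} is a set $E=\{j\in S\cap I:a_j=a_E\}$, labelled by a dyadic interval $I$ and a weight $a_E\in\cW$. Let $\cE_k$ be the family of pieces whose interval is used by $k$. It partitions $S_k$ into $O(d\log n)$ parts, some possibly empty. Write $\varphi_E(x)$ for the sum of the $x$ smallest $\Delta_j$ with $j\in E$, and put $M:=(d+1)\max_wq_w$.

Besides $\Delta$ and $\gamma$, the variables are $\tau_0\leq\cdots\leq\tau_\nu$ and, for all $0\leq k\leq\nu$ and $w\in\cW$:
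\begin{itemize}
\item numbers $\tau_{kw}\geq0$ and $\gamma_{kw}$;
\item for each $E\in\cE_k$, a $q_w$-periodic function $\chi_{kwE}$ and an $M$-periodic function $\mu_{kwE}$ on $\{0,\ldots,|E|\}$.
\end{itemize}
For all $k$, all $w\in\cW$ and all $E\in\cE_k$, we require
\begin{gather}
\sum_{w'\in\cW}\tau_{kw'}=\tau_k,\qquad\gamma_k\leq\tau_kb_k+\sum_{w'\in\cW}\gamma_{kw'},\qquad\sum_{w'\in\cW}\mu_{kw'E}=0,\label{c1}\\
d\chi_{kwE}(x)+\mu_{kwE}(x)+\tau_ka_Ex\leq\varphi_E(x)\qquad\forall\,0\leq x\leq|E|.\label{c2}
\end{gather}
For all $k$, all $w\in\cW$ and all choices of $x_E\in\{0,\ldots,|E|\}$, $E\in\cE_k$, we also require
\begin{equation}\label{c3}
\sum_{E\in\cE_k}\chi_{kwE}(x_E)+\tau_{kw}\Big\langle\sum_{E\in\cE_k}a_Ex_E-b_k\Big\rangle_{q_w}\geq\gamma_{kw}.
\end{equation}

\emph{Every solution projects into $\cK$.} Take $D\subseteq S_k$ with $a(D)\geq b_k$, and let $x_E:=|D\cap E|$. Averaging (\ref{c2}) over $w$ eliminates $\mu$ and gives
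$$\Delta(D\cap E)\geq\varphi_E(x_E)\geq\tau_ka_Ex_E+\sum_w\chi_{kwE}(x_E).$$
Summing over $E\in\cE_k$, we get
$$\Delta(D)\geq\tau_kb_k+\sum_w\Big(\sum_{E\in\cE_k}\chi_{kwE}(x_E)+\tau_{kw}\big(a(D)-b_k\big)\Big).$$
A nonnegative integer is at least its remainder, so by (\ref{c3}) the term for $w$ is at least $\gamma_{kw}$. Hence $\Delta(D)\geq\gamma_k$ by (\ref{c1}).

\emph{Every point of $\cK$ extends to a solution.} Let $(\Delta,\gamma)\in\cK$, and take $\tau_k$ and $w_k$ from Lemma \ref{group}. Fix $k$ and let $q:=q_{w_k}$. For $E\in\cE_k$, consider the convex function $\rho_E(x):=\varphi_E(x)-\tau_ka_Ex$. For $w\neq w_k$, set
$$\tau_{kw}=\gamma_{kw}=0,\qquad\chi_{kwE}=0,\qquad\mu_{kwE}=\rho_E^{(M)}.$$
For $w=w_k$, set
$$\tau_{kw}=\tau_k,\qquad\gamma_{kw}=g_k(\Delta)-\tau_kb_k,\qquad\chi_{kwE}=\rho_E^{(q)},\qquad\mu_{kwE}=-(d-1)\rho_E^{(M)}.$$
Then (\ref{c1}) holds, and (\ref{c2}) and (\ref{c3}) are immediate for $w\neq w_k$. For $w=w_k$, (\ref{c2}) is Lemma \ref{share}. To check (\ref{c3}), let $x'_E$ attain $\rho_E^{(q)}(x_E)$, and let $D$ consist of the $x'_E$ cheapest items of each $E\in\cE_k$. Then
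$$\sum_E\chi_{kwE}(x_E)=\Delta(D)-\tau_ka(D)\qquad\text{and}\qquad a(D)\equiv\sum_Ea_Ex_E\pmod q,$$
so (\ref{c3}) is precisely (\ref{groupineq}).

\emph{Size.} We have $q_w=O(dA^2)$ and $M=O(d^2A^2)$. The variables above and the constraints (\ref{c1}) contribute $O(d^2Mn\log n)$.

To express (\ref{c2}), fix $w$ and a piece $E$ with interval $I$. The functions $d\chi_{kwE}+\mu_{kwE}$ are $N$-periodic for $N:=Mq_w=O(d^3A^4)$. At most $|I|$ values of $k$ are involved, and the multipliers $a_E\tau_k$ are nondecreasing. So Lemma \ref{periodic} expresses these constraints in size $O(N|I|\log^2n)$. The lengths of all dyadic intervals sum to $O(n\log n)$, and each interval comes with $d^2$ pairs $(w,E)$. The total is $O(d^5A^4n\log^3n)$.

To express (\ref{c3}), fix $k$ and $w$. Form a layered acyclic digraph with one stage for each $E\in\cE_k$, whose nodes in each layer are the residues modulo $q_w$. In the stage of $E$, there is an arc from $r$ to $r+a_Ex$ of length $\chi_{kwE}(x)$ for each $0\leq x\leq\min\{|E|,q_w-1\}$. Join each node $r$ of the last layer to a sink by an arc of length $\tau_{kw}\langle r-b_k\rangle_{q_w}$. Then (\ref{c3}) says that every path from node $0$ of the first layer to the sink has length at least $\gamma_{kw}$. Node potentials express this with one inequality per arc, in size $O(q_w^2d\log n)$. The total over $k$ and $w$ is $O(d^4A^4n\log n)$.

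Hence $\cK$ has a formulation of size $O(d^5A^4n\log^3n)$, and by Lemma \ref{reduce} so does $\cG_S$.\qed

\section{A Lower Bound}\label{lower}

We now show that the dependence on $n$ cannot be improved by much, on any instance with distinct right-hand sides. Following Goemans \cite{Goe}, we count faces.

\begin{thm}\label{lowerthm}
Suppose that all weights lie in $\{1,\ldots,A\}$ and that $h_1>\cdots>h_{\nu+1}$. Let $m:=\lfloor\min\{p,\,a([n])-p\}/A^2\rfloor$. Then every formulation of $\conv(\cQ)$ has at least $\log(m!/A^m)$ inequalities.
\end{thm}

If $p=\epsilon\,a([n])$ with $\epsilon\in(0,1)$ and $A$ fixed, then $m=\Theta(n)$ and the bound is $\Omega(n\log n)$. By the proof of Corollary \ref{hull}, formulations of $\cG$ then also have size $\Omega(n\log n)$. Thus Theorem \ref{main} and Corollary \ref{hull} are optimal up to a constant factor for equal weights, and up to a factor $O(\log^2n)$ for bounded weights.

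\begin{proof}
We may assume that $m\geq1$. Since $n-\nu\geq(a([n])-p)/A\geq mA$, there is a set $J\subseteq\{\nu+1,\ldots,n\}$ of $m$ items with a common weight $w$. For $0\leq k\leq\nu$, let
$$e_k:=\max\{0,\ m-\lfloor(p-a([k]))/w\rfloor\}.$$
This is the least number of zeros in $J$ of a vector $z\in\cP$ with $z_1=\cdots=z_k=1$. Observe that $e_0=0$, that $0\leq e_k-e_{k-1}\leq A$, and that $0\leq m-e_\nu\leq A$. Let $t_k:=1+2+\cdots+e_k$, and choose $\lambda>0$ so small that the numbers $\delta_k:=h_k-h_{k+1}-\lambda(t_k-t_{k-1})$, $k\in[\nu]$, are nonnegative. For an ordering $j_1,\ldots,j_m$ of $J$, consider the inequality
\begin{equation}\label{face}
y+\sum_{k=1}^\nu\delta_kz_k+\lambda\sum_{i=1}^mi\,(1-z_{j_i})\geq h_1.
\end{equation}
Take $(y,z)\in\cQ$, and let $k\leq\nu$ be the largest index with $z_1=\cdots=z_k=1$. The three terms on the left are at least $h_{k+1}$, $h_1-h_{k+1}-\lambda t_k$ and $\lambda t_k$, respectively. So (\ref{face}) is valid.

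For $D\subseteq J$ with $|D|=e_k$, let $y=h_{k+1}$ and let $z$ be the incidence vector of $[k]\cup(J\setminus D)$. This point lies in $\cQ$, and it satisfies (\ref{face}) with equality exactly when $D=\{j_1,\ldots,j_{e_k}\}$. Hence the face defined by (\ref{face}) determines all these initial segments. They cut the ordering into blocks of at most $A$ items, so at most $A^m$ orderings define the same face. As a result, $\conv(\cQ)$ has at least $m!/A^m$ nonempty faces. Their preimages in a formulation are distinct faces, and a system with $f$ inequalities has at most $2^f$ nonempty faces.
\end{proof}

\section{A Relaxation for Large Weights}\label{relax}

For large weights an exact compact formulation need not exist, and one turns to relaxations. Let
$$\bar\cQ:=\bigcup_{k=0}^\nu\big\{(y,z)\in\R\times[0,1]^n:\ y\geq h_{k+1},\ z_1=\cdots=z_k=1,\ a^Tz\leq p\big\}.$$
Then $\conv(\bar\cQ)\supseteq\conv(\cQ)$ is the relaxation given by the disjunctive approach of K\"u\c{c}\"ukyavuz \cite{Kuc}, which uses order $n\nu$ variables. Our tools compress it with only a logarithmic dependence on the weights.

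\begin{thm}\label{relaxthm}
If all weights lie in $\{1,\ldots,A\}$, then $\conv(\bar\cQ)$ has a formulation of size $O(n\log^2n\log2A)$.
\end{thm}

\begin{proof}
Let $b:=a([n])-p$, $\Delta:=-\alpha$ and $\gamma_k:=\beta-h_{k+1}-\alpha([n])$. The inequality $y+\alpha^Tz\geq\beta$ is valid for $\bar\cQ$ if and only if, for all $0\leq k\leq\nu$, the number $\gamma_k$ is at most
$$\bar g_k:=\min\Big\{\sum_{j>k}\Delta_jx_j:\sum_{j>k}a_jx_j\geq b,\ 0\leq x\leq1\Big\}
=\max_{\tau\geq0}\Big(\tau b+\sum_{j>k}a_j\min\{\Delta_j/a_j-\tau,0\}\Big).$$
The maximum is attained at the least $\tau\geq0$ for which the items $j>k$ with $\Delta_j/a_j\leq\tau$ weigh at least $b$. This maximizer is nondecreasing in $k$.

Impose $0\leq\tau_0\leq\cdots\leq\tau_\nu$, $u_j\leq\Delta_j/a_j$ for $j\in[n]$, $u_j\leq\tau_j$ for $j\in[\nu]$, and
\begin{equation}\label{lp}
\gamma_k\leq\tau_kb+\sum_{j=1}^na_j\min\{u_j-\tau_k,0\}-\sum_{j\leq k}a_j(u_j-\tau_k)\qquad\forall\,0\leq k\leq\nu.
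\end{equation}
The terms with $j\leq k$ cancel, because $u_j\leq\tau_k$. So the right-hand side of (\ref{lp}) is at most $\bar g_k$. It equals $\bar g_k$ for all $k$ when the $\tau_k$ are the maximizers above and each $u_j$ is as large as allowed. Hence this system describes the valid inequalities $y+\alpha^Tz\geq\beta$.

Let $u^{(t)}$ be the restriction of $u$ to the items whose weight has binary digit $1$ in place $t$. The first sum in (\ref{lp}) equals $\sum_t2^tH_{u^{(t)}}(\tau_k)$, so $\lfloor\log A\rfloor+1$ applications of Lemma \ref{batch} express (\ref{lp}). Dualizing as in Corollary \ref{hull} completes the proof.
\end{proof}

\section{Conclusion}\label{concl}

We have replaced the exponential description of the coefficient polyhedron by exact formulations whose size is nearly linear in the number of scenarios and polynomial in the largest weight. The same bounds hold for the convex hull. For equal probabilities, a fixed risk level and distinct right-hand sides, the smallest possible size is $\Theta(n\log n)$.

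For bounded unequal weights, a gap of $\log^2n$ between our bounds remains. We have not tried to optimize the exponent of $A$, and Theorem \ref{main} (ii) improves on dynamic programming only when $A$ is small compared with $n$. Our formulations use auxiliary variables and do not list the facets in closed form. The simplest of them, (\ref{card}), needs a single sorting network, and it would be interesting to test it computationally.

\end{document}
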